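\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\xs}{\mathbf{x}_*}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\Mix}{\operatorname{Mix}}
\newcommand{\Avg}{\operatorname{Avg}}

\begin{document}
\title[What a stepsize schedule must know]{What a prescribed stepsize schedule must know for linear convergence of quantized distributed gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which constants must be known in advance for a quantized distributed gradient method to converge linearly in mean square. We treat all methods that combine gradients and quantized messages linearly, with scalar coefficients prescribed before the run. Memory, momentum, error feedback and restarts are unrestricted. The local costs have a known smoothness constant, only their average is strongly convex, the mixing matrix is symmetric, and the dimension is at least two.

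The two standard types of unbiased quantizer give opposite answers. Under an absolute error bound, if messages may not grow exponentially, the schedule needs bounds on the condition number and the spectral gap, but none on the variance. Under a relative error bound, it needs a bound on the variance and nothing else: one schedule converges linearly on every connected network, even with nonconvex local costs. In both cases a conservative bound is paid for in full on easier instances, and we determine this cost up to logarithmic factors. We also show that a schedule which is stable on every network cannot be accelerated.
\end{abstract}

\maketitle

\section{Introduction}

Consider $N$ agents on a connected network who wish to solve
\[
\min_{x\in\R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x),
\]
where the cost $f_i$ is private to agent $i$. Problems of this form arise in control, estimation and machine learning, and they are usually solved by alternating gradient steps with averaging steps \cite{NO}. When bandwidth is scarce, each message $v$ is replaced by a random quantization $Q(v)$; see \cite{CMCH} for a survey. Two assumptions on $Q$ are standard.

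\smallskip
\noindent\textbf{(Quantization of type 1)} $\ \E Q(v)=v$ and $\E\|Q(v)-v\|^2\le\sigma^2$.

\smallskip
\noindent\textbf{(Quantization of type 2)} $\ \E Q(v)=v$ and $\E\|Q(v)-v\|^2\le\sigma^2\|v\|^2$.

\smallskip
A basic method for both types is the quantized distributed gradient descent of \cite{RMHP}. With a mixing matrix $W$, its vector form in \cite{CL} is
\begin{equation}\label{QDGD}
x(k+1)=(1-\ep_k)x(k)+\ep_kWQ(x(k))-\alpha_k\ep_k\nabla F(x(k)).
\end{equation}
Decreasing stepsizes give mean square error $O(T^{-1/2})$ after $T$ rounds \cite{RTM}. Choi and Lee \cite{CL} analyzed constant stepsizes for both types of quantizer, assuming strong convexity only for $f$. From their estimate they derived a staged schedule. It involves constants that the agents rarely know, and these are replaced by values chosen by hand. The staged schedules of \cite{Mi} also depend on the problem constants.

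Methods with more memory converge linearly, but they raise the same difficulty. For type 1, one quantizes differences on a geometrically shrinking scale \cite{LFXZ,MSL}. The speed of shrinking is computed from the condition number $\kappa$ and the inverse spectral gap $\chi$. For type 2, one quantizes differences with a gain computed from $\sigma$ \cite{KSJ,LEAD}. When the local costs are nonconvex, the stepsizes depend on $\chi$ as well \cite{YZYCJ}. Network-independent stepsizes \cite{LSY} and adaptive stepsizes \cite{CKS,KSG} are available for convex local costs with exact communication.

This paper decides which of these dependencies can be removed by a better schedule. We allow every method whose scalar coefficients are fixed before the run, and we assume that the smoothness constant is known. The answer for linear convergence in mean square is the following.

\begin{center}
\smallskip
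\begin{tabular}{l|ccc}
Is an upper bound needed on & $\kappa$ & $\chi$ & $\sigma$\\ \hline
type 1, with subexponential messages & yes & yes & no\\
type 2 & no & no & yes
\end{tabular}
\smallskip
\end{center}

The lower bounds are quantitative. Suppose that a type 1 quantizer has nondegenerate noise, and that a method merely avoids exponential growth of its messages on problems with parameters $(\kappa,\chi)$. Then its convergence exponent is $O(1/\sqrt{\kappa\chi})$ even on the class with parameters $(12,4)$. Suppose instead that a method merely avoids exponential divergence for type 2 quantizers with parameter $\sigma$. Then it is slowed by the factor $1+\sigma^2$ even when communication is exact. Both bounds are attained up to logarithmic factors. They differ from the worst-case bounds of \cite{HCYY,SBBLM}, which restrict the speed on hard instances only.

On the positive side, we construct one schedule for type 2 that converges linearly for all $\kappa$ and $\chi$. To our knowledge, no such schedule was known for nonconvex local costs, even without quantization. Its complexity is of order $\kappa^2$ in the condition number, up to logarithms. We show that order $\kappa$ is necessary, although a tuned method needs only order $\sqrt\kappa$. We do not close the gap between $\kappa$ and $\kappa^2$.

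The type 1 bound rests on a rigidity property. A method with small messages can transmit only $o(T)$ linear functionals with exponential precision. This forces a Loewner matrix of its error to have nearly low rank, and so fast convergence spreads from easy problems to hard ones. Loewner matrices are a classical tool of realization theory \cite{MA}. We also use polynomial lower bounds for oblivious methods as in \cite{AS}, path networks as in \cite{SBBLM}, and random erasures as in \cite{HCYY}. The upper bounds use difference quantization, multi-step consensus \cite{YLZZ} and the small gain argument of \cite{NOS}. Our universal schedule minimizes the difference of two Moreau envelopes (cf.\ \cite{LL}), which is a first-order substitute for the squared gradient norm minimized in \cite{ALW}.

Section \ref{sec-main} states the results and describes the universal schedule. Section \ref{sec-seq} contains the sequential estimates for the upper bounds, and Section \ref{sec-poly} contains the polynom% 
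ial estimates for the lower bounds. The main theorems are proved in Section \ref{sec-proofs}.

\section{Main Result}\label{sec-main}

We fix a dimension $n\ge2$ and normalize the known smoothness constant to one.

\begin{ass}\label{a1}
Each $\nabla f_i$ is $1$-Lipschitz. The functions $f_i$ need not be convex.
\end{ass}
\begin{ass}
The average $f$ is $(1/\kappa)$-strongly convex, with minimizer $x_*$.
\end{ass}
\begin{ass}\label{a3}
The matrix $W=(w_{ij})$ is symmetric and doubly stochastic, and its spectral norm satisfies $\|W-J\|\le1-1/\chi$, where $J=\frac1N\mathbf1\mathbf1^\top$.
\end{ass}

Let $\cP(\kappa,\chi)$ be the class of problems $(f_1,\dots,f_N,W)$, with any $N$, that satisfy Assumptions \ref{a1}--\ref{a3}. We stack the agents' vectors as rows of a matrix in $\R^{N\times n}$, with the Frobenius norm. We put $F(x)=\sum_if_i(x_i)$, and we write $\xs$ for the stacked minimizer. The letters $C$ and $c$ denote positive absolute constants.

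\begin{defn}
In a \emph{scheduled method}, each agent $i$ keeps a list of vectors, initially containing only $0$. All agents follow one sequence of instructions of two kinds.
\begin{enumerate}
\item \emph{Gradient step.} Form a linear combination $v_i$ of the list, and append $\nabla f_i(v_i)$.
\item \emph{Round.} Form a linear combination $m_i$ of the list, called the message. Draw $q_i=Q(m_i)$, and append $q_i$ and $\sum_jw_{ij}q_j$.
\end{enumerate}
Each use of $Q$ has fresh independent randomness. Any finite number of gradient steps is allowed between rounds. After round $T$, a linear combination $x_i(T)$ of the list is the output. All coefficients are real numbers fixed in advance.
\end{defn}

Examples are \eqref{QDGD} with the staged stepsizes of \cite{CL}, gradient tracking, primal--dual methods, difference quantization, and prescribed rescaling of the quantizer. Coefficients computed from the data, as in line search or adaptive zooming \cite{BL}, are excluded, and our lower bounds do not apply to them.

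The \emph{exponent} of a scheduled method is
\[
\gamma(\kappa,\chi,Q)=\inf_{\cP(\kappa,\chi)}\ \liminf_{T\to\infty}\ -\frac1{2T}\log\E\|x(T)-\xs\|^2 .
\]
Thus $\gamma>0$ means linear convergence on the class, and $\gamma\ge0$ means the absence of exponential divergence. We call the messages \emph{subexponential} on a problem if $\E\|m(k)\|^2\le e^{o(k)}$, where $m(k)$ stacks the messages of round $k$. Some such condition is needed for type 1, since otherwise scaling removes the noise.

A quantizer is \emph{nondegenerate} if $\operatorname{Cov}Q(v)\succeq s_0^2I$ for some $s_0>0$ and all $v$. Additive Gaussian noise and uniform quantizers with subtractive dither are examples.

\subsection{Theoretical estimates}
We begin with type 1.

\begin{theorem}\label{thm-1}
Let $\kappa\ge24$ and $\chi\ge9$.
\begin{enumerate}
\item Let $Q$ be nondegenerate and of type 1. If a scheduled method has subexponential messages on every problem in $\cP(\kappa,\chi)$, then
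\[
\gamma(12,4,Q)\le\frac{66}{\sqrt{\kappa\chi}} .
\]
\item There is a scheduled method, depending only on $\kappa$ and $\chi$, with the following property. For every $Q$ of type 1, it has $\sup_k\E\|m(k)\|^2<\infty$ on every problem in $\cP(\kappa,\chi)$, and
\[
\gamma(\kappa,\chi,Q)\ge\frac{c}{\sqrt{\kappa\chi}\,\log\kappa}.
\]
\end{enumerate}
\end{theorem}

Let $Q_\sigma(v)$ equal $(1+\sigma^2)v$ with probability $1/(1+\sigma^2)$, and $0$ otherwise. This quantizer is of type 2 with parameter $\sigma$.

\begin{theorem}\label{thm-2}
Let $\kappa\ge24$, $\chi\ge9$ and $\sigma\ge0$.
\begin{enumerate}
\item If a scheduled method has $\gamma(\kappa,\chi,Q_\sigma)\ge0$, then for every $Q$ of either type, including exact communication,
\[
\gamma(\kappa,\chi,Q)\le\frac{C}{(1+\sigma^2)\sqrt{\kappa\chi}} .
\]
\item There is a scheduled method, depending on $\kappa,\chi,\sigma$, such that for every $Q$ of type 2 with parameter $\sigma$,
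\[
\gamma(\kappa,\chi,Q)\ge\frac{c}{(1+\sigma^2)\sqrt{\kappa\chi}\,\log\kappa\,\log(\kappa\chi)} .
\]
\end{enumerate}
\end{theorem}

For type 2, knowledge of $\kappa$ and $\chi$ can be dropped, at the cost of acceleration.

\begin{theorem}\label{thm-3}\mbox{}
\begin{enumerate}
\item Algorithm \ref{algo} below depends only on $\sigma$. For every $Q$ of type 2 with parameter $\sigma$, and all $\kappa,\chi\ge1$, it satisfies
\[
\gamma(\kappa,\chi,Q)\ge\frac{c}{(1+\sigma^2)\,\kappa^2\chi\,\log^4(2\kappa\chi)} .
\]
\item Let $Q$ be of either type. If a scheduled method has $\gamma(9,\chi,Q)\ge0$ for every $\chi$, then $\gamma(\kappa,1,Q)\le57/\kappa$ for every $\kappa\ge8$.
\end{enumerate}
\end{theorem}

The table in the introduction has the following precise meaning.

\begin{cor}\label{cor}
Let $S$ be a product of nonempty subsets of $[24,\infty)$, $[9,\infty)$ and $(0,\infty)$. Say that a scheduled method \emph{works on} $S$ if $\gamma(\kappa,\chi,Q)>0$ for all $(\kappa,\chi,\sigma)\in S$ and all $Q$ of the given type with parameter $\sigma$. For type 1, require also subexponential messages on these problems.

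For type 1, such a method exists if and only if $\kappa$ and $\chi$ are bounded on $S$. For type 2, it exists if and only if $\sigma$ is bounded on $S$.
\end{cor}

\subsection{Strategy for stepsize selection}\label{sec-strategy}
We first describe a routine that applies a polynomial of $W$ to a stream of inputs $v_0,v_1,\dots$. Let $K\ge1$, and let $P=\sum_{k=0}^Kc_kT_k$ be a polynomial in the Chebyshev basis, with $P(1)=1$ and $|P|\le1$ on $[-1,1]$. The routine stores replicas $\hat u^0,\dots,\hat u^{K-1}$, which start at zero and are kept between calls. On input $v_t$ it sets $u^0=v_t$ and computes
\begin{equation}\label{cheb}
\begin{aligned}
u^1&=u^0-(I-W)\hat u^0,\\
u^{k+1}&=2\big(u^k-(I-W)\hat u^k\big)-u^{k-1}\qquad(1\le k<K).
\end{aligned}
\end{equation}
It returns $\Mix(v_t)=\sum_kc_ku^k$. Each replica is refreshed just before it is used, by one of the rules
\begin{align}
\hat u^k&\leftarrow\hat u^k+\rho^t\,Q\big(\rho^{-t}(u^k-\hat u^k)\big)&&\text{(type 1)},\label{ref1}\\
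\hat u^k&\leftarrow\hat u^k+(1+\sigma^2)^{-1}Q(u^k-\hat u^k)&&\text{(type 2)}.\label{ref2}
\end{align}
Rule \eqref{ref1} is applied once, and rule \eqref{ref2} is applied $\lceil2(1+\sigma^2)\log(32K^3/\eta)\rceil$ times. Here $\rho\in[\frac12,1]$ and $\eta\in(0,1]$ are parameters. The agents obtain $W\hat u^k$ by accumulating what they receive. Each occurrence of $\Mix$ in a recursion has its own replicas.

Our strategy tries the guesses $K=2^j$ for the time needed to average. An ordinary gradient method with too small a guess can diverge exponentially where the local costs are concave. We therefore use a block that converges linearly when $K$ is large enough, and amplifies the error only polynomially otherwise.

Fix $h=10^{-3}$ and $\eta=1/21$, and use rule \eqref{ref2}. The block has an even parameter $K$, a length $M\ge1$ and an input $x^{\rm in}$.

\medskip
\noindent\textbf{(Phase 1)} Let $\Avg(v)$ be the iterate $v_{KM}$ of
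\[
v_0=v,\qquad v_{t+1}=v_t-h\big(v_t-\Mix(v_t)\big),\qquad P(W)=W.
\]
Compute $a=\Avg(x^{\rm in})$ and $g=\nabla F(a)-\Avg(\nabla F(a))$.

\medskip
\noindent\textbf{(Phase 2)} Take $P(W)=W^K$. We update three pairs $z_t,u_t^+,u_t^-\in(\R^{N\times n})^2$, all starting at zero. For $t=0,\dots,M$ and each sign, write $u_t^\pm=(x,y)$ and compute
\[
w=\Mix(x),\qquad p_t^\pm=\Big(\Mix\big(\nabla F(a+w)-g-y\big)+y,\ \ x-w\Big).
\]
Then set
\begin{equation}\label{gda}
u_{t+1}^\pm=z_t\pm\tfrac18\,p_t^\pm,\qquad z_{t+1}=z_t-h\,(p_t^+-p_t^-).
\end{equation}
The output $x^{\rm out}$ is $a$ plus the first component of $z_M$.

\medskip
For $K=2^j$ the block uses at most $C_1(1+\sigma^2)2^jjM$ rounds, with an absolute constant $C_1\ge1$. We run the blocks from the most cautious guess to the boldest.

\begin{algorithm}[ht]\caption{A schedule for type 2 that depends only on $\sigma$}\label{algo}
\begin{algorithmic}
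\For{epochs of $B=2,4,8,\dots$ rounds}
\State $x\gets0$
\For{$j=\log_2B,\dots,2,1$}
\State $M_j\gets\lfloor B/(2C_1(1+\sigma^2)2^jj^3)\rfloor$
\State If $M_j\ge1$, apply the block with $(K,M)=(2^j,M_j)$ to $x$.
\EndFor
\State Idle until the epoch ends. Output $x$ throughout the next epoch.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Sequential estimates}\label{sec-seq}

Write $|v|_2=(\E\|v\|^2)^{1/2}$ and $Z=\|\xs\|+\|\nabla F(\xs)\|$. For a sequence $v_0,\dots,v_M$ and $\rho\in[\frac12,1]$, let $\sn v$ be the $\ell^2$ norm or the $\ell^\infty$ norm of $(\rho^{-t}|v_t|_2)_{t\le M}$. Put $\Delta v_t=v_t-v_{t-1}$, with $v_{-1}=0$. A delay by one step increases these norms by a factor of at most $2$, so $\sn{\Delta v}\le3\sn v$.

\begin{lemma}\label{lem-mix}
The error $e_t=\Mix(v_t)-P(W)v_t$ satisfies $Je_t=0$, and the following hold.
\begin{enumerate}
\item For type 2, $\sn e\le\eta\sn{\Delta v}$ in both norms and for every $\rho$.
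\item For type 1, in the $\ell^\infty$ norm with the $\rho$ of \eqref{ref1}, $\sn e\le16K^3\sigma\sqrt N$. Every message satisfies $|m|_2\le\sn{\Delta v}+14K^2\sigma\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ep_t^k=\hat u_t^k-u_t^k$ after the refresh, and let $S=\sum_k\sn{\ep^k}$. By \eqref{cheb}, $u_t^k-T_k(W)v_t$ is a sum over $l<k$ of the terms $U_{k-1-l}(W)(I-W)\ep_t^l$, with coefficients $-1$ or $-2$. Here $U_j$ is the Chebyshev polynomial of the second kind, and $\|U_j(W)\|\le j+1$. Hence $Je_t=0$ and $\sn{u^k-T_k(W)v}\le4KS$. Since $|c_k|\le2$, we obtain
\[
\sn e\le16K^2S,\qquad \sn{(u_t^k-\hat u_{t-1}^k)_t}\le\sn{\Delta v}+14KS.
\]
For type 1 we have $|\ep_t^k|_2\le\rho^t\sigma\sqrt N$, which gives (2).

For type 2, each application of \eqref{ref2} multiplies $|\hat u^k-u^k|_2^2$ by at most $\sigma^2/(1+\sigma^2)$. Therefore $S\le K\delta(\sn{\Delta v}+14KS)$ with $\delta=\eta/(32K^3)$. This gives $S\le2K\delta\sn{\Delta v}$, and (1) follows.
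\end{proof}

In the rest of this section we use the $\ell^2$ norm and $h=10^{-3}$.

\begin{lemma}\label{lem-desc}
Let $\Psi\ge0$ be a possibly random function with $6$-Lipschitz gradient. Let $z_0=0$ and $z_{t+1}=z_t-h(\nabla\Psi(z_t)+e_t)$. Suppose that
\[
(1-\rho^2)\Psi\le\tfrac h4\|\nabla\Psi\|^2,\qquad \E\Psi(0)\le b^2,\qquad \sn e\le60\,(\sn{\Delta z}+b).
\]
Then $\sn{\nabla\Psi(z)}+\sn{\Delta z}\le Cb$. The first hypothesis is automatic when $\rho=1$.
\end{lemma}

\begin{proof}
Smoothness and the first hypothesis give
\[
\Psi(z_{t+1})\le\rho^2\Psi(z_t)-\tfrac h4\|\nabla\Psi(z_t)\|^2+\tfrac h2\|e_t\|^2 .
\]
Multiply by $\rho^{-2t}$, take expectations and sum over $t$. Since $\Psi\ge0$, we get $\sn{\nabla\Psi(z)}\le2b/\sqrt h+2\sn e$. Consequently
\[
\sn{\Delta z}\le2h\big(\sn{\nabla\Psi(z)}+\sn e\big)\le4\sqrt h\,b+360h\,(\sn{\Delta z}+b).
\]
The claim follows because $360h<\frac12$.
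\end{proof}

We first apply this to Phase 1. Take $z_t=v_t-v$ and $\Psi(z)=\frac12\langle v+z,(I-W)(v+z)\rangle$. Then $\|\nabla\Psi\|^2\ge2\Psi/\chi$. By Lemma \ref{lem-mix}, the hypotheses hold with $b=|v|_2$ and $\rho^2=1-h/(2\chi)$. The iteration preserves the mean, and $\|v_t-Jv_t\|\le\chi\|(I-W)v_t\|$. Therefore
\begin{equation}\label{avg}
J\Avg(v)=Jv,\qquad |\Avg(v)-Jv|_2\le\vartheta|v|_2,\qquad \vartheta:=C\chi e^{-cKM/\chi}.
\end{equation}
In particular $Jg=0$.

For Phase 2, put $A=W^K$ and $\bar a=Ja$. For $z=(x,y)$, define
\[
\Phi(z)=F(\bar a+Ax)-\langle g,Ax\rangle+\langle y,(I-A)x\rangle .
\]
Since $K$ is even, $0\preceq A\preceq I$, and so $\nabla\Phi$ is $2$-Lipschitz. The function $\Phi$ is unbounded below. We replace it by
\[
\Psi(z)=\max_u\big[\Phi(u)-4\|u-z\|^2\big]-\min_u\big[\Phi(u)+4\|u-z\|^2\big].
\]
The maximizer $z^+$ and the minimizer $z^-$ solve $z^\pm=z\pm\frac18\nabla\Phi(z^\pm)$, so they are $\frac43$-Lipschitz in $z$. The envelope theorem and the smoothness of $\Phi$ give
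\begin{equation}\label{psi}
\nabla\Psi(z)=\nabla\Phi(z^+)-\nabla\Phi(z^-),\qquad 0\le\Psi(z)\le\tfrac16\|\nabla\Phi(z)\|^2 .
\end{equation}
Thus, on every network, $\Psi$ is nonnegative and has $6$-Lipschitz gradient.

\begin{lemma}\label{lem-pl}
If $\delta:=\|A-J\|\le1/(216\kappa)$, then for every $z=(x,y)$,
\[
\|\nabla\Phi(z)\|\le132\kappa\|\nabla\Psi(z)\|,\qquad\|\bar a+x-\xs\|\le4\kappa\|\nabla\Phi(z)\|.
\]
\end{lemma}

\begin{proof}
Let $r=\|\nabla\Phi(z)\|$, $D=\|\nabla\Psi(z)\|$, $z^\pm=(x^\pm,y^\pm)$ and $(d_x,d_y)=z^+-z^-$. The equations for $z^\pm$ give $\|\nabla\Phi(z^\pm)-\nabla\Phi(z)\|\le r/3$. Hence $\|z^+-z^-\|\ge r/6$.

The second component of $\nabla\Phi$ is $(I-A)x$, and $I-A\succeq\frac12(I-J)$. It follows that
\[
Jd_y=0,\qquad \|(I-J)x^\pm\|\le3r,\qquad\|(I-J)d_x\|\le2D .
\]
The first component of $\nabla\Psi(z)$ is
\begin{equation}\label{first}
A\big[\nabla F(\bar a+Ax^+)-\nabla F(\bar a+Ax^-)\big]+(I-A)d_y .
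\end{equation}
Multiply it by $J$, and replace $Ax^\pm$ by $Jx^\pm$ at a total cost of at most $6\delta r$. Strong convexity of $f$ then gives $\|Jd_x\|\le\kappa(D+6\delta r)$. Also \eqref{first} gives $\|d_y\|\le2(D+\|d_x\|)$. Hence
\[
r/6\le3\|d_x\|+2D\le11\kappa D+18\kappa\delta r\le11\kappa D+r/12 ,
\]
which is the first claim.

For the second claim, note that $\|(I-J)x\|\le2r$. Multiplying the first component of $\nabla\Phi(z)$ by $J$ and using $Jg=0$ gives $\|\bar a+Jx-\xs\|\le\kappa(r+2\delta r)$.
\end{proof}

\begin{prop}\label{prop-block}
Let $E_{\rm in}=|x^{\rm in}-\xs|_2$ and $E_{\rm out}=|x^{\rm out}-\xs|_2$. Assume that $\vartheta\le1$ in \eqref{avg}. Then
\begin{equation}\label{safe}
E_{\rm out}\le CM(E_{\rm in}+\vartheta Z).
\end{equation}
If moreover $K\ge\chi\log(216\kappa)$, then
\begin{equation}\label{fast}
E_{\rm out}\le C\kappa^2M\big(e^{-cM/\kappa^2}+\vartheta\big)(E_{\rm in}+Z).
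\end{equation}
\end{prop}

\begin{proof}
Set $b_0=|\nabla F(a)-g|_2$. By \eqref{avg} and $J\nabla F(\xs)=0$,
\begin{equation}\label{start}
|a-\bar a|_2\le\vartheta(E_{\rm in}+Z),\qquad |a-\xs|_2+b_0\le C(E_{\rm in}+\vartheta Z).
\end{equation}
Put $b=b_0+\sqrt{M+1}\,\rho^{-M}|a-\bar a|_2$. Then $|\nabla\Phi(0)|_2\le b$, and so $\E\Psi(0)\le b^2$.

We show that \eqref{gda} is an inexact gradient descent on $\Psi$. Fix a sign, and write
\[
u_t=u_t^\pm,\qquad \ep_t=p_t^\pm-\nabla\Phi(u_t),\qquad d_t=u_t-(z_t)^\pm .
\]
By Lemma \ref{lem-mix}, the first call of $\Mix$ has error of norm at most $\eta\sn{\Delta u}$. The increments of the input of the second call then have norm at most $b_0+5\sn{\Delta u}$. Including the error from replacing $a$ by $\bar a$, we get
\[
\sn\ep\le7\eta\sn{\Delta u}+b .
\]
Next, \eqref{gda} gives $\|d_{t+1}\|\le\frac14\|d_t\|+\frac18\|\ep_t\|+\frac43\|\Delta z_{t+1}\|$, and $|d_0|_2\le b$. Therefore
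\[
\sn d\le2b+\tfrac12\sn\ep+4\sn{\Delta z},\qquad\sn{\Delta u}\le3\sn d+2\sn{\Delta z}.
\]
With $\eta=1/21$, these three inequalities yield $\sn d\le5b+9\sn{\Delta z}$ and $\sn\ep\le6b+10\sn{\Delta z}$. By \eqref{psi}, summing $2\sn d+\sn\ep$ over the two signs gives
\[
\sn{p^+-p^--\nabla\Psi(z)}\le32b+56\sn{\Delta z}.
\]

Lemma \ref{lem-desc} with $\rho=1$ now gives $|z_M|_2\le\sqrt M\sn{\Delta z}\le C\sqrt M\,b$. Together with \eqref{start}, this proves \eqref{safe}.

If $K\ge\chi\log(216\kappa)$, then Lemma \ref{lem-pl} applies and $\Psi\le C\kappa^2\|\nabla\Psi\|^2$. So we may take $\rho=1-c/\kappa^2$, and we obtain $|\nabla\Psi(z_M)|_2\le C\rho^Mb$. Lemma \ref{lem-pl} also gives $E_{\rm out}\le|a-\bar a|_2+C\kappa^2|\nabla\Psi(z_M)|_2$. This proves \eqref{fast}.
\end{proof}

\section{Polynomial estimates}\label{sec-poly}

We use the Remez inequality \cite[Theorem 5.1.1]{BE} in the following form. Let $p$ be a real polynomial of degree at most $d$, and let $E$ be a measurable subset of a compact interval $I$. If $|I\setminus E|\le s|I|$ with $s\le\frac12$, then
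\begin{equation}\label{remez}
\max_I|p|\le T_d\Big(\frac{1+s}{1-s}\Big)\sup_E|p|\le e^{3d\sqrt s}\sup_E|p| .
\end{equation}

\begin{lemma}\label{lem-unif}
Let $p_T$ be real algebraic or trigonometric polynomials of degree $O(T)$. Let $I$ be a compact interval, and let $\omega\in\R$. Suppose that for each $\ep>0$, the measure of $\{t\in I:|p_T(t)|>e^{(\ep-\omega)T}\}$ tends to zero. Then $\max_I|p_T|\le e^{-\omega T+o(T)}$. The hypothesis holds if $|p_T(t)|\le e^{-\omega T+o(T)}$ for almost every fixed $t$.
\end{lemma}

\begin{proof}
The algebraic case is \eqref{remez} with $s\to0$. In the trigonometric case, divide $I$ into intervals of length $\ell\le1$. On one with midpoint $t_0$, substitute $\tau=\tan((t-t_0)/2)$. A trigonometric polynomial of degree $d$ becomes an algebraic polynomial of degree at most $2d$ divided by $(1+\tau^2)^d$, and this factor lies in $[1,e^{d\ell^2}]$. Apply \eqref{remez}, let $T\to\infty$, and then let $\ell,\ep\to0$. The last statement follows from dominated convergence.
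\end{proof}

All our test problems are quadratic. On such problems a scheduled method is affine in the quantization errors. Hence its mean output equals its output under exact communication. We describe the problems for $n=2$. For larger $n$, add half the squared norm of the other coordinates to every $f_i$, and let all rotations fix those coordinates.

Let $\kappa\ge24$, $\chi\ge9$, $D=\lfloor\sqrt\chi/3\rfloor$ and $N=3D$. Note that $D\ge\sqrt\chi/6$. Let $W_0=I-\Lambda/4$, where $\Lambda$ is the Laplacian of the path $1,\dots,N$. Its spectral gap is $\sin^2(\pi/2N)\ge N^{-2}\ge1/\chi$. With the standard basis $\mathbf e_1,\mathbf e_2$ and $u_\theta=(\cos\theta,\sin\theta)$, put
\begin{equation}\label{test}
f_i(x)=\begin{cases}\frac12(\langle \mathbf e_1,x\rangle-1)^2,& i\le D,\\ 0,& D<i\le2D,\\ \frac12\langle u_\theta,x\rangle^2,& i>2D.\end{cases}
\end{equation}
The strong convexity constant of $f$ is $(1-|\cos\theta|)/3\ge\frac16\sin^2\theta$, and $x_*=(1,-\cot\theta)$. So this problem lies in $\cP(\kappa,\chi)$ when $\sin^2\theta\ge6/\kappa$. We call $\langle \mathbf e_2,x_1(T)\rangle+\cot\theta$ the \emph{test error}.

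\begin{lemma}\label{lem-degree}
Run a scheduled method on \eqref{test} with $W=W_0$. Suppose that $q_i=\zeta_{i,k}m_i$ in round $k$, for fixed scalars $\zeta_{i,k}$. Let $H$ be the largest length of a sequence $(i_1,k_1),\dots,(i_H,k_H)$ with
\[
k_1<\dots<k_H\le T,\qquad |i_{l+1}-i_l|=1,\qquad \zeta_{i_l,k_l}\ne0 .
\]
Then the test error is $\cot\theta\cdot p(\sin^2\theta)$, where $p$ is a polynomial with $p(0)=1$ and $\deg p\le H/D$.
\end{lemma}

\begin{proof}
Expand the output as a sum of terms. Each term starts as a multiple of $\mathbf e_1$ at an agent $i\le D$. It moves along edges, and it is multiplied by scalars, by $\mathbf e_1\mathbf e_1^\top$ at agents $i\le D$, and by $u_\theta u_\theta^\top$ at agents $i>2D$.

Up to a factor independent of $\theta$, the term therefore equals $\cos^j\theta\,\mathbf e_1$ with $j$ even, or $\cos^j\theta\,u_\theta$ with $j$ odd. Each increase of $j$ requires crossing the middle third of the path, so $j\le H/D$. The test error is thus
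\[
\cot\theta\Big(1+\sin^2\theta\sum_{j\text{ odd},\ j\le H/D}c_j\,(1-\sin^2\theta)^{(j-1)/2}\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-cheb}
Let $\kappa\ge24$, and let $p_T$ be real polynomials with $p_T(0)=1$ and $\deg p_T\le aT+O(1)$. If $|p_T(s)|\le e^{-\omega T+o(T)}$ for each $s\in[6/\kappa,1)$, then $\omega\le11a/\sqrt\kappa$.
\end{lemma}

\begin{proof}
Fix $\ep>0$. For large $T$, the bound $|p_T|\le e^{(\ep-\omega)T}$ holds on $[0,1]$ outside a set of measure at most $12/\kappa\le\frac12$. Since $p_T(0)=1$, inequality \eqref{remez} gives $\omega-\ep\le3a\sqrt{12/\kappa}$.
\end{proof}

The next proposition is the rigidity property mentioned in the introduction.

\begin{prop}\label{prop-rigid}
Assume the hypotheses of Theorem \ref{thm-1}(1), and let $0<\omega<\gamma(12,4,Q)$. Let $I=\{t\in(0,\frac\pi2]:\sin^2t\ge6/\kappa\}$. For each $\theta\in I$, the mean test error on \eqref{test} with $W=W_0$ has modulus at most $e^{-\omega T+o(T)}$.
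\end{prop}

\begin{proof}
Fix $\theta\in I$. For a parameter $t$, consider the costs \eqref{test} with angle $t$ and the mixing matrix
\[
W(t)=W_0+\sin^2(t-\theta)\,(J-W_0).
\]
This problem lies in $\cP(\kappa,\chi)$ for $t\in I$, and it is the problem of the statement for $t=\theta$. For $t\in I':=[\frac{2\pi}3,\frac{3\pi}4]$ we have $\sin^2t\ge\frac12$ and $\sin^2(t-\theta)\ge\frac14$. So for $t\in I'$ it lies in $\cP(12,4)$.

\smallskip
\emph{Step 1: a resolvent formula.} Express the vectors of the agents $i>2D$ in a frame rotated by $t$. In these local frames the costs do not depend on $t$. The parameter enters only through the mixing operator, which is a trigonometric polynomial of degree at most $3$.

Let $m$ and $q$ stack all messages and quantizer outputs up to round $T$. They have dimension $d=nNT$. Then $m=b+G(t)q$, and the test error is $b'+a(t)^\top q+\cot t$. Here $b$ and $b'$ do not depend on $t$, the matrix $G(t)$ is strictly lower triangular, and
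\[
G(t)=\sum_{|l|\le3}e^{\mathrm ilt}G_l,\qquad a(t)=\sum_{|l|\le3}e^{\mathrm ilt}a_l .
\]
Set $R(t)=(\mathrm{Id}-G(t))^{-1}$, $v(t)=R(t)b$ and $\alpha(t)=R(t)^\top a(t)$. The mean test error is
\[
e(t)=b'+a(t)^\top v(t)+\cot t .
\]

We have $q=R(t)(b+\xi)$, where $\xi=q-m$. The blocks of $\xi$ are martingale differences, so $\E\xi=0$ and $\operatorname{Cov}\xi\succeq s_0^2\,\mathrm{Id}$. Hence
\[
\|v(t)\|^2+s_0^2\|R(t)\|^2\le\E\|q\|^2\le\E\|m\|^2+NT\sigma^2 .
\]
Likewise, the mean square test error is at least $e(t)^2+s_0^2\|\alpha(t)\|^2$. For each fixed $t$ and all large $T$, the hypotheses therefore give
\begin{align}
\|v(t)\|+\|R(t)\|&\le e^{o(T)}&&(t\in I),\label{hard}\\
|e(t)|+\|\alpha(t)\|&\le e^{-\omega T}&&(t\in I').\label{easy}
\end{align}

\smallskip
\emph{Step 2: few exponentially large directions.} Fix $t\in I$. By \eqref{hard}, there are positive numbers $\delta_T\to0$ such that all singular values of $\mathrm{Id}-G(t)$ are at least $e^{-\delta_T^2T}$. Their product is $1$, because $G(t)$ is strictly triangular. So at most $\delta_Td=o(T)$ of them exceed $e^{\delta_TT}$.

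Each $G_l$ is a fixed linear combination of the values of $G$ at seven distinct points of $I$. Consequently
\begin{equation}\label{split}
G_l=G_l'+G_l'',\qquad\operatorname{rank}G_l'=o(T),\qquad\|G_l''\|\le e^{o(T)} .
\end{equation}

\smallskip
\emph{Step 3: the Loewner kernel.} Let $t\in I'$, $s\in I$, $z=e^{\mathrm it}$ and $w=e^{\mathrm is}$. The identity $v(t)-v(s)=R(t)(G(t)-G(s))v(s)$ gives
\begin{equation}\label{loewner}
\begin{split}
\frac{e(t)-e(s)}{z-w}={}&\frac{-2\mathrm i(z+w)}{(z^2-1)(w^2-1)}\\
&+\sum_{|l|\le3}\frac{z^l-w^l}{z-w}\Big(a_l^\top v(s)+\alpha(t)^\top G_lv(s)\Big).
\end{split}
\end{equation}
Each quotient $(z^l-w^l)/(z-w)$ is a signed sum of at most three monomials in $z^{\pm1}$ and $w^{\pm1}$. Insert \eqref{split}. Apart from the terms containing $G_l''$, the right side is a sum of fewer than $\nu$ products $\varphi(t)\psi(s)$, for an integer $\nu=o(T)$.

\smallskip
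\emph{Step 4: comparison with a Cauchy matrix.} Fix $\ep>0$ and $0<\delta<|I'|$. Suppose that, for infinitely many $T$, the set $\{s\in I:|e(s)|>e^{(2\ep-\omega)T}\}$ has measure at least $2\delta$. For large such $T$, \eqref{hard} gives a subset of measure at least $\delta$ on which $\|v(s)\|\le e^{\ep T}$. Also, \eqref{easy} holds on a subset of $I'$ of measure at least $\delta$.

Choose points $s_1,\dots,s_\nu$ in the first subset and $t_1,\dots,t_\nu$ in the second. We can make the distances within each family at least $\delta/(2\nu)$. Put $z_i=e^{\mathrm it_i}$ and $w_j=e^{\mathrm is_j}$, and let $\mathcal C$ be the matrix with entries $1/(z_i-w_j)$.

The intervals $I$ and $I'$ are a positive distance apart. So \eqref{loewner} shows that
\begin{equation}\label{near}
\mathcal C\operatorname{diag}(e(s_j))\ \text{ is within }\ e^{(\ep-\omega)T+o(T)}\ \text{ of a singular matrix.}
\end{equation}
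On the other hand, Cauchy's inversion formula gives
\[
|(\mathcal C^{-1})_{ji}|=\frac{\prod_k|z_i-w_k|\ \prod_{k\ne i}|w_j-z_k|}{\prod_{k\ne i}|z_i-z_k|\ \prod_{k\ne j}|w_j-w_k|}.
\]
The numerator is at most $4^\nu$. By the spacing of the points, each product in the denominator is at least $(c\delta/\nu)^{\nu-1}(\nu-1)!$, which is at least $(c\delta/3)^{\nu-1}$. Hence $\|\mathcal C^{-1}\|\le(C/\delta)^{2\nu}=e^{o(T)}$.

Now \eqref{near} gives $\min_j|e(s_j)|\le e^{(\ep-\omega)T+o(T)}$. This contradicts the choice of the points $s_j$.

Thus the measure of $\{s\in I:|e(s)|>e^{(2\ep-\omega)T}\}$ tends to zero. The function $e(s)\sin s$ is a trigonometric polynomial of degree at most $3T+1$. Lemma \ref{lem-unif} gives the required bound at $s=\theta$.
\end{proof}

\section{Proofs of the main theorems}\label{sec-proofs}

We first prove the three lower bounds.

\begin{proof}[Proof of Theorem \ref{thm-1}(1)]
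Let $0<\omega<\gamma(12,4,Q)$. Apply Lemma \ref{lem-degree} with all gains equal to $1$. The mean test error on the path is $\cot\theta\cdot p_T(\sin^2\theta)$, with $p_T(0)=1$ and $\deg p_T\le T/D$. Proposition \ref{prop-rigid} and Lemma \ref{lem-cheb} give $\omega\le11/(D\sqrt\kappa)\le66/\sqrt{\kappa\chi}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2}(1)]
Run the method with $Q_\sigma$ on \eqref{test} and $W_0$. Let $p_T$ and $H$ be the random polynomial and the random length in Lemma \ref{lem-degree}. Let $0<\omega<\gamma(\kappa,\chi,Q)$. The mean output is the same for $Q$ and $Q_\sigma$. So for each $s\in[6/\kappa,1)$,
\[
\E p_T(s)^2\le e^{o(T)},\qquad|\E p_T(s)|\le e^{-\omega T+o(T)} .
\]

Put $a=2e^7/(1+\sigma^2)$ and $k=\lceil aT\rceil$. A union bound gives
\[
\mathbb P(H\ge k)\le N2^k\binom Tk(1+\sigma^2)^{-k}\le Ne^{-6k}.
\]
Let $\tilde p_T=\E[p_T\mathbf 1_{H<k}]+\mathbb P(H\ge k)$. Then $\tilde p_T(0)=1$ and $\deg\tilde p_T\le k/D$. The Cauchy--Schwarz inequality gives $|\tilde p_T(s)-\E p_T(s)|\le e^{-3aT+o(T)}$. Lemma \ref{lem-cheb} therefore yields
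\[
\min\{\omega,3a\}\le\frac{11a}{D\sqrt\kappa}.
\]
The right side is less than $3a$, so it bounds $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-3}(2)]
Let $H_1=\operatorname{diag}(1,-\frac13)$, and let $H_2$ be its conjugate by the rotation through an angle $\theta$. Put
\[
f_1(x)=\tfrac12x^\top H_1x-2\langle \mathbf e_2,x\rangle,\qquad f_2(x)=\tfrac12x^\top H_2x,\qquad f_3(x)=\tfrac12\|x\|^2 .
\]
Their average is $\frac19$-strongly convex. Let $J_k$ denote the averaging matrix of size $k$, and take $W=(1-\lambda)(J_2\oplus1)+\lambda J_3$.

For fixed $\theta$, the mean output of agent $1$ is a polynomial in $\lambda$ of degree at most $T$. By hypothesis, its norm is at most $e^{o(T)}$ for each $\lambda\in(0,1]$. Lemma \ref{lem-unif} extends this bound to $\lambda=0$, where agents $1$ and $2$ run alone with the matrix $J_2$. Let $y_T(\theta)$ be the mean output of agent $1$ in that run. We have shown that $\|y_T(\theta)\|\le e^{o(T)}$ for every $\theta$.

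The matrix $H(\theta)=\frac12(H_1+H_2)$ has eigenvalues $(1\pm2\cos\theta)/3$. At $\theta_1=\pi/3$, its kernel contains $u=(-\frac12,\frac{\sqrt3}2)$. Define
\[
p_T(\theta)=\langle u,H(\theta)y_T(\theta)-\mathbf e_2\rangle .
\]
Passing to local frames, as in Proposition \ref{prop-rigid}, shows that $p_T$ is a trigonometric polynomial of degree at most $T+2$. Also $|p_T(\theta_1)|=\sqrt3/2$.

Let $\delta=2/\kappa$ and $0<\omega<\gamma(\kappa,1,Q)$. For $\theta\in E:=[\theta_1+\delta,\theta_1+2\delta]$, the two-agent problem lies in $\cP(\kappa,1)$. By Lemma \ref{lem-unif}, $|p_T|\le e^{o(T)}$ uniformly on $\R$, and $|p_T|\le e^{-\omega T+o(T)}$ uniformly on $E$.

The function $e^{\mathrm i(T+2)z}p_T(z)$ is bounded and analytic in the upper half-plane. Apply the Poisson inequality to it, and use conjugation for the lower half-plane. On the circle $|z-\theta_1|=\delta$, the Poisson measure of $E$ is at least $|\operatorname{Im}z|/(9\pi\delta)$. So on this circle
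\[
\log|p_T(z)|\le T\,|\operatorname{Im}z|\Big(1-\frac{\omega}{9\pi\delta}\Big)+o(T).
\]
By subharmonicity, the mean of the left side over the circle is at least $\log(\sqrt3/2)$. Hence $\omega\le9\pi\delta\le57/\kappa$.
\end{proof}

We now turn to the upper bounds.

\begin{proof}[Proof of Theorem \ref{thm-1}(2) and Theorem \ref{thm-2}(2)]
Let $\alpha=\kappa^{-1/2}$, $\rho=1-\alpha/4$ and $\eta=c_0\kappa^{-3/2}$, where $c_0$ is a small absolute constant. Put $\beta=1-1/\chi$ and $P(w)=T_K(w/\beta)/T_K(1/\beta)$. Some $K\le C\sqrt\chi\log\kappa$ gives $\|P(W)-J\|\le\eta$.

Start from $x_0=y_0=g_{-1}=0$, and read $\nabla F(y_{-1})$ as zero. Run the following accelerated gradient tracking scheme (cf.\ \cite{YLZZ}):
\begin{align*}
g_t&=\Mix\big(g_{t-1}+\nabla F(y_t)-\nabla F(y_{t-1})\big),\\
x_{t+1}&=\Mix(y_t-g_t),\qquad y_{t+1}=x_{t+1}+\tfrac{1-\alpha}{1+\alpha}(x_{t+1}-x_t).
\end{align*}
Use the $\ell^\infty$ norm over any finite horizon, and put $X=\sn{x-\xs}+\sn g$. Let $S=16K^3\sigma\sqrt N$ for type 1, and $S=0$ for type 2.

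The increments of both input streams have norm at most $C(X+Z)$. Lemma \ref{lem-mix} and $\|P(W)-J\|\le\eta$ therefore give
\begin{equation}\label{disagree}
\sn{(I-J)x}+\sn{(I-J)y}+\sn{(I-J)g}\le C\eta(X+Z)+CS .
\end{equation}

Since $\Mix$ preserves means, $Jg_t=J\nabla F(y_t)$. Hence $\sn{Jg}\le C\sn{x-\xs}$. Moreover, the means follow Nesterov's method for $f$, with a stacked gradient error of norm at most $\|(I-J)y_t\|$. The bound for this method with inexact gradients \cite[Proposition 4]{SLB}, combined with strong convexity, gives on every sample path
\[
\|Jx_t-\xs\|\le C\kappa\Big((1-\alpha)^{t/2}\|\xs\|+\sum_{s<t}(1-\alpha)^{(t-1-s)/2}\|(I-J)y_s\|\Big).
\]
Since $\sqrt{1-\alpha}/\rho\le1-\alpha/4$, it follows that $\sn{Jx-\xs}\le C\kappa^{3/2}(Z+\sn{(I-J)y})$. Together with \eqref{disagree}, this gives
\[
X\le C\kappa^{3/2}(Z+S+\eta X).
\]
For small $c_0$ we conclude that $X\le C\kappa^{3/2}(Z+S)$, independently of the horizon.

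Thus $|x_t-\xs|_2=O(\rho^t)$. For type 1, Lemma \ref{lem-mix}(2) also bounds the messages. One iteration takes $2K$ rounds for type 1, and at most $C(1+\sigma^2)K\log(\kappa\chi)$ rounds for type 2. Both exponents follow. For type 1, no coefficient depends on $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-3}(1)]
The blocks of an epoch use at most $\sum_jB/(2j^2)\le B$ rounds, so the schedule is well defined. Fix a problem in $\cP(\kappa,\chi)$. Let $j_*$ be the least integer with $2^{j_*}\ge\chi\log(216\kappa)$, and put
\[
\tau=(1+\sigma^2)\kappa^22^{j_*}j_*^3\le C(1+\sigma^2)\kappa^2\chi\log^4(2\kappa\chi).
\]

Every executed block has $2^jM_j\ge cB/((1+\sigma^2)j^3)$ and $j\le\log_2B$. So for large $B$, every executed block has $\vartheta\le1$. Moreover, the blocks $j\le j_*$ are executed and have $\vartheta\le C\chi e^{-cB/\tau}$.

By \eqref{safe}, the error before block $j_*$ is at most $(CB)^{\log_2B}Z\le e^{o(B)}$. By \eqref{fast}, the error after that block is at most $e^{-cB/\tau+o(B)}$. Applying \eqref{safe} to the remaining $j_*-1$ blocks preserves this bound.

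At round $T$, the last completed epoch has $B\ge T/4$. Hence $\gamma(\kappa,\chi,Q)\ge c/\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency follows from Theorem \ref{thm-1}(2) and Theorem \ref{thm-3}(1), applied with the suprema of the bounded parameters.

For necessity with type 1, fix an admissible $\sigma$ and an additive Gaussian quantizer $Q$ with that parameter. A method that works on $S$ has $\gamma(12,4,Q)>0$. So Theorem \ref{thm-1}(1) bounds $\kappa\chi$ on $S$.

For necessity with type 2, fix admissible $\kappa$ and $\chi$. A method that works on $S$ has a positive exponent under exact communication. So Theorem \ref{thm-2}(1) bounds $\sigma$ on $S$.
\end{proof}

\end{document}
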